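\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\WMMS}{\mathsf{WMMS}}
\newcommand{\OWMMS}{\mathsf{OWMMS}}
\newcommand{\LP}{\mathcal{LP}}
\newcommand{\eps}{\varepsilon}

\title{Approximating Optimal Weighted Maxmin Shares\\ of Additive Chores Within a Factor Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of indivisible chores to agents with additive costs and asymmetric shares. The benchmark is the optimal weighted maxmin share (OWMMS), the least common relaxation of the agents' weighted maxmin shares that the given instance can meet. Aziz, Chan and Li gave a polynomial-time $(4+\epsilon)$-approximation, and their method extends to $2+\epsilon$. The remaining factor of two comes from the rounding step for scheduling on unrelated machines. We give a deterministic polynomial-time $(2-3\cdot10^{-7})$-approximation for any number of agents and arbitrary shares. The gain is numerically small, but it shows that two is not the approximation threshold of the problem. We also prove that there is no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
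\end{abstract}

\section{Introduction}

Suppose that indivisible chores must be divided among agents who bear different shares of the responsibility. Each agent can imagine splitting the chores herself, so that the bundles follow the shares as closely as possible under her own costs. This defines her \emph{weighted maxmin share} (WMMS). The notion is due to Farhadi et al.~\cite{FGH} for goods and extends the maxmin share of Budish~\cite{Bud}.

Aziz, Chan and Li~\cite{ACL} brought WMMS to chores and showed that it cannot always be met. They therefore proposed to relax all the WMMS values by the least factor $\alpha^*\ge1$ that makes the instance feasible. The relaxed values are called \emph{optimal WMMS} (OWMMS). Their main theorem is a polynomial-time $(4+\epsilon)$-approximation to OWMMS, and they remark that better estimates of the WMMS values improve the ratio. Li, Wang and Xing~\cite[Theorem~2]{LWX} prove the resulting bound of $2+\epsilon$, which to our knowledge is the best so far.

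Both algorithms treat the agents as unrelated machines and use the rounding of Lenstra, Shmoys and Tardos~\cite{LST}. That rounding may give an agent one extra chore as costly as her whole budget. For general unrelated machines, no polynomial-time algorithm with a constant ratio below two is known. Guarantees stated directly in terms of WMMS do not get around this. Any factor that is valid for all instances is at least $e$~\cite{NER}, so it gives no ratio below two when $\alpha^*=1$. This leaves the following question.
\emph{Can OWMMS be approximated in polynomial time within a constant factor strictly smaller than two?}

\subsection*{Contributions}

We first show that some constant loss is unavoidable: unless $\mathrm{P}=\mathrm{NP}$, OWMMS has no polynomial-time approximation scheme when the number of agents is part of the input (Theorem~\ref{thm:hard}).

We then answer the question for additive costs, arbitrary shares and any number of agents. Our algorithm is deterministic, runs in polynomial time, and has ratio $2-3\cdot10^{-7}$ (Theorem~\ref{thm:main}). We have not optimized the constant.

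The algorithm uses a property that general scheduling instances lack: every agent can pack all the chores into bins whose capacities are the shares. Because of this, a small fraction of every chore can be moved to agents who have room to spare, provided that enough of the agents with large shares have such room. A linear programming solution need not contain any such agents. The main step creates them, by forbidding costly chores to a greedily chosen set of agents. An uncrossing argument shows that this set is dense enough in every prefix of the order by share.

\section{Related Work}

For equal shares, Aziz et al.~\cite{ARSW} introduced maxmin shares and optimal maxmin shares for chores, and Huang and Segal-Halevi~\cite{HS} showed that the factor $13/11$ is always attainable. For asymmetric shares, most work after \cite{ACL} concerns the factor attainable in every instance. Wang, Li and Lu~\cite{WLL} proved an upper bound of $O(\log n)$. Constant bounds of $12$ and $54/5$ are due to Li, Wang and Xing~\cite{LWX} and to Seddighin and Seddighin~\cite{SS}. Nguyen, Elbassioni and Rothe~\cite{NER} obtained $4.12424$ in polynomial time, together with the lower bound $e$. Our guarantee is instead relative to the optimum of the given instance.

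In scheduling, ratios below two are known for special cases, including graph balancing~\cite{EKS} and restricted assignment with two job sizes~\cite{CKL}.

We use several ideas from these works. Lemma~\ref{lem:round} is a form of the slot rounding of Shmoys and Tardos~\cite{ST}. The constraint on large chores in our linear program appears in \cite{EKS}. Bounding the cost of a chore through its rank and the shares follows \cite{WLL}. The choice of ranks in Lemma~\ref{lem:reserve} is related to the layers of geometrically growing total share in \cite{SS}.

\section{Preliminaries}

\subsection{Setting}

There is a set $N=\{1,\dots,n\}$ of agents and a finite set $M$ of chores. Agent $i$ has a cost $c_{ij}\ge0$ for chore $j$, and $c_i(T)=\sum_{j\in T}c_{ij}$ for $T\subseteq M$. Costs are the negatives of the values used in \cite{ACL}. The shares satisfy $s_1\ge\dots\ge s_n>0$ and sum to one. All input numbers are rational and written in binary. An allocation $X=\langle X_1,\dots,X_n\rangle$ is a partition of $M$ into possibly empty bundles, and $\Pi(M)$ is the set of allocations.

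\subsection{WMMS Fairness}

\begin{definition}[Weighted MMS \cite{FGH,ACL}]
The weighted maxmin share of agent $i$ is
\[
\WMMS_i=s_i\min_{X\in\Pi(M)}\max_{k\in N}\frac{c_i(X_k)}{s_k}.
\]
An allocation $X$ is $\alpha$-WMMS if $c_i(X_i)\le\alpha\,\WMMS_i$ for all $i\in N$.
\end{definition}

Scaling all shares by a common factor leaves these values unchanged. By averaging, $\WMMS_1\ge s_1c_1(M)\ge c_1(M)/n$. Giving everything to agent $1$ is therefore $n$-WMMS, as observed in \cite{ACL}.

\section{Optimal WMMS Fairness}

\begin{definition}[Optimal WMMS \cite{ACL}]
The OWMMS ratio $\alpha^*$ of an instance is the least $\alpha\ge1$ for which the instance has an $\alpha$-WMMS allocation. Put $\OWMMS_i=\alpha^*\WMMS_i$. An allocation $X$ is a $\rho$-approximation to OWMMS if $c_i(X_i)\le\rho\,\OWMMS_i$ for all $i\in N$.
\end{definition}

A $1$-approximation always exists. However, even ratios close to one are hard to achieve.

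\begin{theorem}\label{thm:hard}
There is a constant $\rho>1$ such that computing a $\rho$-approximation to OWMMS is NP-hard when the number of agents is part of the input.
\end{theorem}

\begin{proof}
We adapt a reduction from \cite{LST}. An instance of three-dimensional matching consists of disjoint sets $U_1,U_2,U_3$ of size $q$ and a set $E\subseteq U_1\times U_2\times U_3$. Petrank~\cite{Pet} proved that, for some constants $\gamma\in(0,1)$ and $\Delta$, it is NP-hard to distinguish instances with a matching of size $q$ from those whose matchings have size at most $(1-\gamma)q$, even if every element lies in between $1$ and $\Delta$ triples.

Create one chore for each element of $U_2\cup U_3$. For each $a\in U_1$ that lies in $d_a$ triples, create $d_a-1$ dummy chores of type $a$. Call these $p=q+|E|$ chores \emph{ordinary}, and add one \emph{special} chore. Before normalization, one large agent has share $W=2p+2$ and $p$ small agents have share $1$. There is one small agent for each triple, and the other $q$ are idle.

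The large agent has cost $W$ for the special chore and $1$ for each ordinary chore. The agent of a triple $(a,b,c)$ has cost $1/2$ for each of $b$ and $c$, and $1$ for each dummy of type $a$. All other costs of small agents for ordinary chores are $2$. For a small agent with $k$ ordinary chores of cost $2$, the special chore costs $W-2k\ge2$.

For every agent, the chores of cost at least $2$ have total cost $W$, and the other chores cost at most $1$ each. She can put the former in the large bundle and the latter in separate small bundles. This makes the largest ratio of cost to share equal to $1$. A smaller ratio is impossible, since it would force all the former chores into the large bundle. Thus the WMMS value is $W$ for the large agent and $1$ for each small agent.

If there is a matching of size $q$, give the matched triples their elements, the other triples one dummy each, and the large agent the special chore. Then $\alpha^*=1$.

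Conversely, take a $\rho$-WMMS allocation with $\rho<3/2$. The large agent receives the special chore, $u_1$ dummies and $u_2$ elements, where $u_1+u_2\le(\rho-1)W$. Idle agents receive nothing. A triple receives either a single dummy of its type or a subset of its own two elements. Exactly $q+u_1$ triples have no dummy, including at least one of each type. They hold $2q-u_2$ elements, so at least $q-u_1-u_2$ of them hold two. Discarding at most $u_1$ of these leaves at most one of each type. We obtain a matching of size at least $q-2(\rho-1)W$.

Since $W\le2(\Delta+2)q$, this size exceeds $(1-\gamma)q$ whenever $\rho<1+\gamma/(4\Delta+8)$. For such $\rho$, a $\rho$-approximation distinguishes the two cases.
\end{proof}

\section{Approximation Algorithms}

We begin with a linear program and a rounding lemma. We then construct a second way of covering the chores, which relies only on the definition of WMMS. Finally, we choose the agents who carry this second cover and combine the two.

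\subsection{The Linear Program}\label{sec:lp}

Let $\xi=10^{-8}$. Computing $\WMMS_i/s_i$ is makespan minimization on machines with speeds $s_1,\dots,s_n$. The approximation scheme of Hochbaum and Shmoys~\cite{HoS} therefore gives, in polynomial time, rational numbers $\mu_i$ with
\[
\WMMS_i\le\mu_i\le(1+\xi)\WMMS_i .
\]
Next, each chore that costs zero to some agent is given to such an agent and removed. From now on $M$ denotes the remaining chores and $m=|M|$, while $\WMMS_i$ and $\alpha^*$ still refer to the original instance. We may assume $m\ge1$, in which case every $\mu_i$ is positive.

For a parameter $\alpha\ge1$, the \emph{size} of chore $j$ for agent $i$ is $z_{ij}=c_{ij}/(\alpha\mu_i)>0$. Write $z_i(T)=\sum_{j\in T}z_{ij}$. By the definition of $\WMMS_i$, every agent $i$ has a partition $\langle Y^i_1,\dots,Y^i_n\rangle$ of $M$ with
\begin{equation}\label{eq:pack}
s_i\,z_i(Y^i_k)\le s_k\qquad\text{for all }k\in N.
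\end{equation}
Consider the system
\[
\LP(\alpha):\quad
\begin{cases}
\sum_{i\in N}x_{ij}=1, & j\in M,\\
\sum_{j\in M}z_{ij}x_{ij}\le1, & i\in N,\\
\sum_{j:\,z_{ij}>1/2}x_{ij}\le1, & i\in N,\\
x_{ij}\ge0,\ \text{and } x_{ij}=0\text{ if }z_{ij}>1, & i\in N,\ j\in M.
\end{cases}
\]
It is feasible for every $\alpha\ge\alpha^*$, because an $\alpha^*$-WMMS allocation then gives each agent total size at most one. Until the proof of Theorem~\ref{thm:main}, we fix some $\alpha\ge1$ and a solution $x$ of $\LP(\alpha)$.

\subsection{Profiles and Rounding}

A \emph{profile} places nonnegative masses at finitely many sizes in $(0,1]$. We identify it with the nonincreasing function $f$, where $f(t)$ is the total mass at sizes at least $t$, for $t>0$. Nonnegative linear combinations of profiles are profiles. For a profile $f_i$ held by agent $i$ and a set $T\subseteq M$, let
\[
f_i[T]=\max_{j\in T}f_i(z_{ij}),\qquad f_i[\emptyset]=0.
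\]
This is the mass that is large enough to hold some chore of $T$. Being a maximum of nonnegative numbers, $f_i[T]$ is monotone and submodular in $T$.

\begin{lemma}\label{lem:round}
Suppose that profiles $f_1,\dots,f_n$ satisfy $\sum_if_i[T]>|T|-1$ for every $T\subseteq M$. Then one can find in polynomial time an allocation $X$ such that, for all $i\in N$ and $v\in(0,1]$:
\begin{enumerate}
\item[(a)] if $f_i(t)\le1$ for all $t>v$, then $z_i(X_i)\le1+\int_0^vf_i$;
\item[(b)] if $f_i(t)=0$ for all $t>v$, then $z_i(X_i)\le v+\int_0^vf_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give agent $i$ slots so that, for every $t>0$, exactly $\lceil f_i(t)\rceil$ of them have size at least $t$. If she has more than $m$ slots, keep only the $m$ largest. Join chore $j$ to each of her slots of size at least $z_{ij}$.

A set $T$ has $\sum_i\min\{m,\lceil f_i[T]\rceil\}$ neighbours. This is an integer greater than $|T|-1$. By Hall's theorem there is a matching that covers all chores, and it defines $X$. The size of $X_i$ is at most the total size of the slots of $i$, which is at most $\int_0^1\lceil f_i(t)\rceil\,dt$. The interval $(0,v]$ contributes at most $v+\int_0^vf_i$. The interval $(v,1]$ contributes at most $1-v$ in case (a), and nothing in case (b).
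\end{proof}

Let $L_i$ be the profile with mass $x_{ij}$ at size $z_{ij}$ for each chore $j$. The constraints of $\LP(\alpha)$ give
\begin{equation}\label{eq:L}
\int_0^1L_i\le1,\qquad L_i(t)\le1\ \text{ for }t>\tfrac12,\qquad
\sum_iL_i[T]\ge\sum_i\sum_{j\in T}x_{ij}=|T|.
\end{equation}
Applying Lemma~\ref{lem:round} to these profiles recovers the known factor of two.

\subsection{Reserve Profiles}

Let $z_i^1\ge\dots\ge z_i^m$ be the sizes of agent $i$ in sorted order, and put $z_i^{m+1}=0$. Different agents may order the chores differently. We attach to each agent $a$ a \emph{reserve}, which is described only in terms of ranks. Any agent $i\le a$ can carry it, in the form of a profile $R_{i,a}$.

\begin{lemma}\label{lem:reserve}
One can compute in polynomial time profiles $R_{i,a}$ for $1\le i\le a\le n$, numbers $u_a(r)\ge0$ and integers $h_r\in\{0,\dots,n\}$ such that, for $1\le r\le m$:
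\begin{enumerate}
\item[(a)] $R_{i,a}(t)=0$ for $t>1/2$, and $\int_0^1R_{i,a}\le15/2$;
\item[(b)] $R_{i,a}(z_i^r)\ge u_a(r)$, and $z_i^r\le1$ for all $i\le h_r$;
\item[(c)] $h_r+\sum_{a\in N}u_a(r)\ge r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $k\ge0$ let $S(k)=s_1+\dots+s_{\min\{k,n\}}$, and for $k\le m$ let $Z_i(k)=z_i^1+\dots+z_i^k$. Extend both functions by linear interpolation. The $k$ largest chores of agent $i$ lie in at most $k$ bundles of the partition in \eqref{eq:pack}. Hence
\begin{equation}\label{eq:prefix}
s_iZ_i(y)\le S(y)\qquad\text{for }0\le y\le m.
\end{equation}
Let $d_r$ be the $r$th largest of the quotients $s_k/q$, where $k\in N$ and $q=1,2,\dots$, counted with multiplicity. Bundle $Y^i_k$ contains at most $\lfloor s_k/(s_iz_i^r)\rfloor$ of the $r$ largest chores of $i$. So at least $r$ quotients are at least $s_iz_i^r$, which means
\begin{equation}\label{eq:rank}
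s_iz_i^r\le d_r .
\end{equation}

Let $h_r$ be the number of agents with share at least $d_r$. Let $k_a$ be the largest real $y\in[0,m]$ with $S(y)\le5S(a)$. Define $u_a(0)=0$ and
\[
u_a(r)=
\begin{cases}
\dfrac{3s_a}{2S(a)}\min\{r,k_a\} & \text{if }s_a\ge2d_r,\\[1ex]
0 & \text{otherwise.}
\end{cases}
\]
This is nondecreasing in $r$. Let $R_{i,a}$ have mass $u_a(r)-u_a(r-1)$ at size $z_i^r$ for each $r$. Part (b) follows from this definition and \eqref{eq:rank}.

For (a), positive mass at rank $r$ requires $2d_r\le s_a\le s_i$, so $z_i^r\le1/2$ by \eqref{eq:rank}. Moreover, by \eqref{eq:prefix},
\[
\int_0^1R_{i,a}=\sum_{r=1}^mu_a(r)(z_i^r-z_i^{r+1})
\le\frac{3s_a}{2S(a)}Z_i(k_a)
\le\frac{3s_a}{2S(a)}\cdot\frac{5S(a)}{s_i}\le\frac{15}2 .
\]

For (c), put $D=r-h_r$ and assume $D>0$. Let $p$ be the number of agents with share at least $2d_r$. Then
\[
r\le\sum_{k\in N}\lfloor s_k/d_r\rfloor\le S(p)/d_r+h_r,
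\]
so $d_rD\le S(p)$ and $p\ge1$. Consider $a\le p$ with $S(a)\ge S(p)/3$, and let $y=D\,S(a)/S(p)\le r$. All shares after the $p$th are below $2d_r$. Therefore
\[
S(y)\le S(p)+2d_ry\le S(p)+2S(a)\le5S(a).
\]
Thus $\min\{r,k_a\}\ge y$, and $u_a(r)\ge3s_aD/(2S(p))$. The agents with $S(a)<S(p)/3$ have total share below $S(p)/3$. The agents just considered therefore have total share at least $2S(p)/3$. Summing over them gives $\sum_au_a(r)\ge D$.
\end{proof}

Let $F$ be the profile with mass one at size one. Define
\[
G_i=F+R_{i,i},\qquad J(T)=\sum_iG_i[T].
\]
Parts (b) and (c) of Lemma~\ref{lem:reserve} give
\begin{equation}\label{eq:G}
\sum_iG_i(z_i^r)\ge r\qquad\text{for }1\le r\le m.
\end{equation}
Any set of at least $r$ chores contains one whose size for agent $i$ is at most $z_i^r$. Hence $J(T)\ge|T|$ for all $T$. The next lemma shows that all the sets on which this inequality is nearly tight are almost contained in one of them.

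\begin{lemma}\label{lem:union}
Let $D\ge0$, and let $\mathcal T$ be a nonempty family of nonempty sets $T\subseteq M$ with $J(T)\le|T|+D$. If $T^*$ is a largest member of $\mathcal T$, then the union of $\mathcal T$ has at most $4D$ chores outside $T^*$.
\end{lemma}

\begin{proof}
Take $T\in\mathcal T$. Both $G_i[T^*]$ and $G_i[T]$ are at least $G_i(z_i^{|T|})$, and $G_i[T^*\cup T]$ is their maximum. By \eqref{eq:G},
\[
J(T^*\cup T)\le J(T^*)+J(T)-|T|\le|T^*|+2D.
\]
Let $B$ be the part of the union outside $T^*$, and assume $d=|B|\ge1$. By monotonicity, $J(T^*\cup\{j\})\le|T^*|+2D$ for every $j\in B$.

Fix an agent $i$ and sort $B$ by nonincreasing size for her. If $j$ is the $\ell$th chore in this order, then at least $|T^*|+\ell$ chores are as large as the smallest chore of $T^*\cup\{j\}$. Hence $G_i[T^*\cup\{j\}]\ge G_i(z_i^{|T^*|+\ell})$. Summing over $j$ and $i$ and using \eqref{eq:G}, we get
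\[
d\,(|T^*|+2D)\ge\sum_{j\in B}J(T^*\cup\{j\})\ge d\,|T^*|+\frac{d(d+1)}2 .
\]
It follows that $d\le4D$.
\end{proof}

\subsection{Choosing the Carriers}

We fix the constants
\[
\eps=4\cdot10^{-8},\qquad \eta=40\eps,\qquad \sigma=345\eps,\qquad \kappa=1151,\qquad K=15000 .
\]
Call agent $i$ \emph{loose} if $\int_{1/2}^1L_i\ge\sigma$, and \emph{critical} otherwise. For a loose agent, Lemma~\ref{lem:round}(a) already gives the bound $2-\sigma$, so she can carry a small multiple of her own reserve. The reserves of the critical agents will be carried by a subset of them, called the \emph{carriers}. A carrier gains room by accepting no chore of size above $4/5$.

For a critical agent $a$, let
\[
y_a=\sum_{j:\,z_{aj}>4/5}x_{aj},\qquad b_a=\eps+\frac{y_a}2 .
\]
For a loose agent $i$, let $b_i=0$. Since $L_a(t)\ge y_a$ for $t\le4/5$, a critical agent has $\frac3{10}y_a<\sigma$. Thus
\begin{equation}\label{eq:y}
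y_a+\eps\le\kappa\eps,\qquad \eps\le b_a\le576\eps .
\end{equation}

To make the choice of carriers possible, we first borrow a little capacity from every agent. Put
\[
P_i=(1-\eps)L_i+\eps G_i+b_iF .
\]
For a set $A$ of critical agents, let $P_i^A=P_i$ if $i\notin A$. If $i\in A$, obtain $P_i^A$ from $P_i$ by moving all mass at sizes above $4/5$ to size $4/5$. In that case $P_i^A(t)$ equals $P_i(t)$ for $t\le4/5$ and is zero for $t>4/5$. The \emph{surplus} of a set $T\subseteq M$ is
\[
g_A(T)=\sum_iP_i^A[T]-|T| .
\]
It is submodular in $T$, and it can only decrease when $A$ grows.

\begin{lemma}\label{lem:surplus}
Let $A$ be a set of critical agents and let $T\subseteq M$. Let $\Gamma(T)$ be the set of agents for whom some chore of $T$ has size at most one.
\begin{enumerate}
\item[(a)] $g_A(T)\ge\eps\,(J(T)-|T|)+\sum_{i\in\Gamma(T)\setminus A}b_i-\kappa\eps|A|$.
\item[(b)] If $a\notin A$ is critical, then $g_{A\cup\{a\}}(T)\ge g_A(T)-3b_a$. If moreover $a\notin\Gamma(T)$, then $g_{A\cup\{a\}}(T)=g_A(T)$.
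\end{enumerate}
\end{lemma}

\begin{proof}
For a critical agent $a$ and $t>4/5$, we have $L_a(t)\le y_a$ and $G_a(t)\le1$. So for $a\in A$ and all $t>0$,
\[
P_a^A(t)\ge(1-\eps)L_a(t)+\eps G_a(t)-(y_a+\eps).
\]
For $i\in\Gamma(T)\setminus A$, the term $b_iF$ contributes $b_i$ to $P_i[T]$. Summing over all agents and using \eqref{eq:L} and \eqref{eq:y} proves (a).

For (b), note that $P_a(t)\le y_a+\eps+b_a\le3b_a$ for $t>4/5$, and that $P_a(t)=0$ for $t>1$.
\end{proof}

List the critical agents as $a_1<a_2<\cdots$, so that their shares are nonincreasing. Algorithm~\ref{alg:select}, denoted by $\mathsf{Select}$, makes an agent a carrier if the surplus stays at least $-1/2$. It skips her if there are already many carriers. Each test minimizes a rational-valued submodular function that can be evaluated in polynomial time, and so takes polynomial time~\cite{GLS}.

\begin{algorithm}[htbp]
\caption{$\mathsf{Select}$ -- Choosing the Carriers}\label{alg:select}
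\begin{algorithmic}[1]
\REQUIRE The profiles $P_i$ and the critical agents $a_1<a_2<\cdots$.
\ENSURE A set $A$ of carriers.
\STATE Set $A=\emptyset$.
\FOR{each critical agent $a_k$, in increasing order of $k$}
\IF{$k\le33|A|$}
\STATE Skip $a_k$.
\ELSIF{$\min_{T\subseteq M}g_{A\cup\{a_k\}}(T)\ge-1/2$}
\STATE Add $a_k$ to $A$.
\ELSE
\STATE Reject $a_k$.
\ENDIF
\ENDFOR
\RETURN $A$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:select}
The output $A$ of $\mathsf{Select}$ satisfies $g_A(T)\ge-1/2$ for all $T\subseteq M$. For every critical agent $a_k$, the number $n_k$ of carriers among $a_1,\dots,a_k$ satisfies
\[
\frac kK\le n_k\le1+\frac{k-1}{33}.
\]
\end{lemma}

\begin{proof}
Initially $g_\emptyset\ge0$ by Lemma~\ref{lem:surplus}(a), and the test maintains $g_A\ge-1/2$ throughout. The $\ell$th carrier has position at least $33(\ell-1)+1$ in the list. This gives the upper bound on $n_k$.

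For the lower bound, let $A$ denote the current set just after $a_k$ is processed, so that $|A|=n_k$. Every agent skipped so far has position at most $33n_k$. We claim that at most $13\kappa n_k$ agents have been rejected. The claim gives
\[
k\le(1+33+13\kappa)\,n_k=14997\,n_k\le Kn_k .
\]

Suppose that $q\ge1$ agents have been rejected. When an agent $a$ was rejected, the current set $A'\subseteq A$ and some set $T_a$ satisfied $g_{A'\cup\{a\}}(T_a)<-1/2\le g_{A'}(T_a)$. Lemma~\ref{lem:surplus}(b) and $g_A\le g_{A'}$ give
\begin{equation}\label{eq:witness}
a\in\Gamma(T_a),\qquad g_A(T_a)<-\tfrac12+3b_a<0 .
\end{equation}
In particular $T_a$ is nonempty, and Lemma~\ref{lem:surplus}(a) gives $J(T_a)\le|T_a|+\kappa n_k$. Let $T^*$ be a largest of these sets. By Lemma~\ref{lem:union}, their union has at most $4\kappa n_k$ chores outside $T^*$.

Sort the rejected agents by their numbers $b_a$. Write these numbers as $\beta_1\le\dots\le\beta_q$, and write the corresponding sets as $T^1,\dots,T^q$. Put $U_0=T^*$ and $U_\ell=U_{\ell-1}\cup T^\ell$. Let $\chi_\ell=1$ if $U_\ell\ne U_{\ell-1}$, and $\chi_\ell=0$ otherwise. Then
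\begin{equation}\label{eq:chi}
\sum_{\ell=1}^q\chi_\ell\le4\kappa n_k .
\end{equation}
By submodularity, \eqref{eq:witness} and $g_A\ge-1/2$,
\[
g_A(U_\ell)-g_A(U_{\ell-1})\le g_A(T^\ell)-g_A(U_{\ell-1}\cap T^\ell)\le3\beta_\ell .
\]
The left side is zero when $\chi_\ell=0$. As $g_A(U_0)<0$, we obtain $g_A(U_\ell)\le3\sum_{h\le\ell}\chi_h\beta_h$.

On the other hand, the first $\ell$ rejected agents belong to $\Gamma(U_\ell)\setminus A$. So Lemma~\ref{lem:surplus}(a) gives $g_A(U_\ell)\ge\sum_{h\le\ell}\beta_h-\kappa\eps n_k$. Combining the two bounds,
\[
E_\ell:=\sum_{h\le\ell}(1-3\chi_h)\beta_h\le\kappa\eps n_k\qquad\text{for }1\le\ell\le q .
\]
The numbers $1/\beta_\ell$ are positive and nonincreasing, and $\beta_1\ge\eps$. Summation by parts therefore yields
\[
\sum_{\ell=1}^q(1-3\chi_\ell)
=\sum_{\ell<q}E_\ell\Big(\frac1{\beta_\ell}-\frac1{\beta_{\ell+1}}\Big)+\frac{E_q}{\beta_q}
\le\frac{\kappa\eps n_k}{\beta_1}\le\kappa n_k .
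\]
Together with \eqref{eq:chi}, this gives $q\le13\kappa n_k$, as claimed.
\end{proof}

\subsection{The Main Algorithm}

Let $A$ be the output of $\mathsf{Select}$. Assign each critical agent $a_k$ to the $\lceil k/K\rceil$th carrier. By Lemma~\ref{lem:select}, this carrier exists and is one of $a_1,\dots,a_k$, so she can carry the reserve of $a_k$. At most $K$ agents are assigned to each carrier. Define
\begin{equation}\label{eq:final}
Q_i=
\begin{cases}
G_i & \text{if $i$ is loose},\\
\frac{33}{32}F & \text{if $i$ is critical and }i\notin A,\\
\sum_{a\text{ assigned to }i}R_{i,a} & \text{if }i\in A,
\end{cases}
\qquad\quad f_i=(1-\eta)P_i^A+\eta\,Q_i .
\end{equation}
The factor $33/32$ makes up for the carriers, who have no mass at size one.

\begin{lemma}\label{lem:cover}
For every $T\subseteq M$, we have $\sum_if_i[T]>|T|-1$.
\end{lemma}

\begin{proof}
We may assume $r=|T|\ge1$. Then $Q_i[T]\ge Q_i(z_i^r)$ for each $i$. Every reserve occurs once among the profiles $Q_i$. By Lemma~\ref{lem:reserve}(b), the reserves contribute at least $\sum_au_a(r)$ to $\sum_iQ_i(z_i^r)$.

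Now consider the multiples of $F$ held by agents $1,\dots,h_r$, all of whom have $F(z_i^r)=1$. Each loose agent among them contributes $1$. If there are critical agents among them, these are $a_1,\dots,a_k$ for some $k\ge1$. By Lemma~\ref{lem:select}, they contribute $\frac{33}{32}(k-n_k)\ge k-1$. Hence, by Lemma~\ref{lem:reserve}(c),
\[
\sum_iQ_i[T]\ge h_r-1+\sum_au_a(r)\ge r-1 .
\]
Lemma~\ref{lem:select} also gives $\sum_iP_i^A[T]\ge r-1/2$. Therefore $\sum_if_i[T]\ge r-(1-\eta)/2-\eta>r-1$.
\end{proof}

\begin{lemma}\label{lem:load}
The allocation $X$ obtained by applying Lemma~\ref{lem:round} to the profiles $f_i$ in \eqref{eq:final} satisfies $z_i(X_i)\le2-9\eps$ for all $i\in N$.
\end{lemma}

\begin{proof}
There are three kinds of agents. We use \eqref{eq:L}, \eqref{eq:y} and Lemma~\ref{lem:reserve}(a) throughout.

Suppose that $i$ is loose. Then $f_i$ is a convex combination of $L_i$ and $G_i$, in which $G_i$ has weight at most $\eps+\eta$. Both profiles are at most one for $t>1/2$. Also $\int_0^{1/2}L_i\le1-\sigma$ and $\int_0^{1/2}G_i\le8$. Lemma~\ref{lem:round}(a) with $v=1/2$ gives
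\[
z_i(X_i)\le2-\sigma+8(\eps+\eta)=2-17\eps .
\]

Suppose that $i$ is critical and is not a carrier. Take $v=8/15$. For $t>v$ we have $(t-\frac12)L_i(t)\le\int_{1/2}^1L_i<\sigma$, so $L_i(t)<30\sigma$. Hence $f_i(t)\le30\sigma+\eps+b_i+2\eta<1$. Since $L_i\ge y_i$ on $(v,4/5]$, an interval of length $v/2$, we also have $\int_0^vL_i\le1-vy_i/2$. Consequently
\[
\int_0^vP_i\le\Big(1-\frac{vy_i}2\Big)+\eps\Big(v+\frac{15}2\Big)+v\Big(\eps+\frac{y_i}2\Big)\le1+9\eps .
\]
Finally, $\int_0^vQ_i=\frac{33}{32}\cdot\frac8{15}=\frac{11}{20}$. Lemma~\ref{lem:round}(a) gives
\[
z_i(X_i)\le1+(1-\eta)(1+9\eps)+\frac{11}{20}\eta\le2+9\eps-\frac9{20}\eta=2-9\eps .
\]

Suppose that $i$ is a carrier. Then $f_i(t)=0$ for $t>4/5$. We have $\int_0^1P_i^A\le1+\frac{17}2\eps+b_i\le1+600\eps$, and $\eta\int_0^1Q_i\le\frac{15}2K\eta=0.18$. Lemma~\ref{lem:round}(b) with $v=4/5$ gives
\[
z_i(X_i)\le0.8+1+600\eps+0.18<1.99 .\qedhere
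\]
\end{proof}

The complete procedure is Algorithm~\ref{alg:main}, denoted by $\mathsf{ResRound}$.

\begin{algorithm}[htbp]
\caption{$\mathsf{ResRound}$ -- Rounding with Reserves}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Rational shares and rational additive costs.
\ENSURE An allocation.
\STATE Compute the estimates $\mu_i$ and assign the zero-cost chores as in Section~\ref{sec:lp}. If no chore remains, return this allocation.
\STATE Find the first $\alpha$ in the sequence $1,(1+\xi),(1+\xi)^2,\dots$ for which $\LP(\alpha)$ has a solution $x$.
\STATE Compute the profiles $L_i$, $R_{i,a}$ and $P_i$.
\STATE Run $\mathsf{Select}$ to obtain the carriers $A$.
\STATE Form the profiles $f_i$ in \eqref{eq:final} and round them to an allocation $X$ by Lemma~\ref{lem:round}.
\RETURN $X$ together with the chores assigned in Step 1.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
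For any number of agents with positive rational shares and nonnegative rational additive costs, $\mathsf{ResRound}$ runs in deterministic polynomial time and returns an allocation $X$ with
\[
c_i(X_i)\le(2-3\cdot10^{-7})\,\OWMMS_i\qquad\text{for every }i\in N .
\]
\end{theorem}

\begin{proof}
The system $\LP(\alpha)$ is feasible for all $\alpha\ge\alpha^*$, and $1\le\alpha^*\le n$. So Step 2 stops after $O(\log(n+1))$ linear programs, with $\alpha\le(1+\xi)\alpha^*$. Lemma~\ref{lem:cover} shows that the rounding in Step 5 succeeds. The chores assigned in Step 1 add no cost. By Lemma~\ref{lem:load},
\[
c_i(X_i)\le(2-9\eps)\,\alpha\mu_i\le(2-9\eps)(1+\xi)^2\,\OWMMS_i .
\]
As $9\eps=3.6\cdot10^{-7}$ and $\xi=10^{-8}$, the factor on the right is less than $2-3\cdot10^{-7}$.

Besides the linear programs, the algorithm makes $n$ calls to the approximation scheme with the fixed accuracy $\xi$, performs at most $n$ submodular minimizations, and finds one matching between $m$ chores and at most $nm$ slots. Each profile has at most $m+2$ distinct sizes, and all sizes and masses are rationals of polynomial length. The running time is therefore polynomial.
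\end{proof}

In particular, whenever an exact WMMS allocation exists, $\mathsf{ResRound}$ returns a $(2-3\cdot10^{-7})$-WMMS allocation.

\section{Conclusions}

For additive chores and arbitrary shares, the infimum of the ratios to OWMMS achievable in polynomial time is strictly below two. Unless $\mathrm{P}=\mathrm{NP}$, it is also strictly above one. Our rounding depends on the packing property \eqref{eq:pack}, so it does not give a ratio below two for general unrelated machines. The improvement is too small to be of practical use, and the accuracy required of the WMMS estimates makes the algorithm slow. Obtaining a substantially smaller ratio, and determining the exact threshold, remain open.

\begin{thebibliography}{99}

\bibitem{ACL} H.~Aziz, H.~Chan and B.~Li. Weighted maxmin fair share allocation of indivisible chores. In \emph{IJCAI}, pages 46--52, 2019.

\bibitem{ARSW} H.~Aziz, G.~Rauchecker, G.~Schryen and T.~Walsh. Algorithms for max-min share fair allocation of indivisible chores. In \emph{AAAI}, 2017.

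\bibitem{Bud} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem{CKL} D.~Chakrabarty, S.~Khanna and S.~Li. On $(1,\epsilon)$-restricted assignment makespan minimization. In \emph{SODA}, 2015.

\bibitem{EKS} T.~Ebenlendr, M.~Kr\v{c}\'al and J.~Sgall. Graph balancing: A special case of scheduling unrelated parallel machines. \emph{Algorithmica}, 68(1):62--80, 2014.

\bibitem{FGH} A.~Farhadi, M.~Ghodsi, M.~Hajiaghayi, S.~Lahaie, D.~Pennock, M.~Seddighin, S.~Seddighin and H.~Yami. Fair allocation of indivisible goods to asymmetric agents. \emph{Journal of Artificial Intelligence Research}, 64:1--20, 2019.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. The ellipsoid method and its consequences in combinatorial optimization. \emph{Combinatorica}, 1(2):169--197, 1981.

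\bibitem{HoS} D.~S. Hochbaum and D.~B. Shmoys. A polynomial approximation scheme for scheduling on uniform processors: Using the dual approximation approach. \emph{SIAM Journal on Computing}, 17(3):539--551, 1988.

\bibitem{HS} X.~Huang and E.~Segal-Halevi. A reduction from chores allocation to job scheduling. In \emph{EC}, 2023.

\bibitem{LST} J.~K. Lenstra, D.~B. Shmoys and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{LWX} B.~Li, F.~Wang and S.~Xing. Constant weighted maximin share approximations for chores. arXiv:2510.06581, 2025.

\bibitem{NER} T.~T. Nguyen, K.~Elbassioni and J.~Rothe. Improving the bounds on approximating weighted maximin share for chores. arXiv:2610.15520, 2026.

\bibitem{Pet} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4:133--157, 1994.

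\bibitem{SS} M.~Seddighin and S.~Seddighin. Improved weighted maximin share guarantees for indivisible chores. arXiv:2510.10698, 2025.

\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.

\bibitem{WLL} F.~Wang, B.~Li and P.~Lu. Improved approximation of weighted MMS fairness for indivisible chores. In \emph{IJCAI}, pages 3014--3022, 2024.

\end{thebibliography}

\end{document}
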